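# A Chinese Postman Bound for Sign-Independent Linear Averaging over Directed Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known averaging protocols for directed signed networks compute their gains from the unsigned digraph, yet reach the signed average under structural balance and zero otherwise. This paper determines how fast such a design can be. We consider strongly connected, digon sign-symmetric networks whose underlying graph has a cycle. Protocols are synchronous, and their update maps are independent of the signs, vanish at the origin and are differentiable there. Memory, message size and time variation are unrestricted. We give the minimum number of rounds for exact convergence on every such digraph. Up to constant factors, it is the diameter plus the length of a Chinese postman tour of the links that lie on cycles. Its maximum over $n$-node digraphs is exactly $\binom{n+1}{3}+\binom{n-1}{2}$, whereas a nonsmooth protocol needs fewer than $3n$ rounds. Linear protocols with one scalar per agent come within a factor $O(\log^2 n)$ of the exact optimum on every digraph. For error $\varepsilon\le 1/3$, the worst-case optimum is $\Theta(\min\{n^3,n^2\sqrt{\log(1/\varepsilon)}\})$. The lower bounds extend, up to constants and for $\varepsilon\le1/8$, to sign-independent linear continuous-time protocols with bounded gain.

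## I. Introduction

Agents in an *unsigned network* cooperate, and one of their basic tasks is to compute the average of their initial states. Linear iterations can do this in finitely many rounds [1], [2]. If the graph is known at design time, gathering and redistributing along trees takes at most twice the diameter. In [3] it is shown that memoryless linear iterations cannot always finish in the diameter itself. A quadratic lower bound is proved in [4] for smooth, memoryless, time-invariant updates. With unrestricted memory and messages, the diameter is the only obstruction.

*Signed networks* also have antagonistic interactions. On a strongly connected signed digraph, the Laplacian protocol of [5] produces bipartite consensus under structural balance and drives all states to zero otherwise. Its discrete-time version is studied in [6]. Signed averaging on undirected graphs is achieved in fixed time in [7] and in prescribed time in [8]. Du, Meng and Wu [9] obtain the signed average on strongly connected digraphs without weight balance. Their gains are minors of the Laplacian of the *induced unsigned digraph*. One set of gains therefore serves every sign pattern, and the dynamics itself decides between the signed average and zero.

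The cost of this feature does not seem to have been studied. One might hope that better gains, memory or time variation would bring the convergence time down to the order of the diameter, as in unsigned networks.

We show that this is impossible for sign-independent linear protocols, and more generally for those whose updates vanish and are differentiable at the origin. Let $d$ be the diameter, $k\ge1$ the number of independent cycles, and $P$ the length of a shortest closed directed walk through all links that lie on cycles. For this class we prove the following.

1. The optimal time for exact convergence has a combinatorial formula and is $\Theta(d+P)$. Its worst case is $\binom{n+1}{3}+\binom{n-1}{2}$.
2. Error $\varepsilon\le1/3$ requires $\Omega\big(d+P\min\{1,\sqrt{\log(1/\varepsilon)/k}\}\big)$ rounds.
3. Memoryless linear protocols attain the first bound within $O(\log^2n)$ on every digraph, and the second within a constant in the worst case.

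We also determine what changes when differentiability is dropped or when agents may tune their gains to their own incoming signs.

Several ideas are borrowed. The reduction to a linearization follows [4]. Treating the output as a polynomial in the unknown signs is the polynomial method [10], and we use the degree bounds of [11], [12]. Lemma 1 adapts Jaeger's proof of the 8-flow theorem [13], and Lemma 2 uses the flow formulation of postman tours [14]. Our memoryless construction is related to short cycle bases [15] and to consistency tests by pairs of directed paths [16]. Here the tests must also be chained along directed walks of nearly optimal total length.

Section II states the problem, and Section III develops the graph-theoretic tools. Section IV contains the main results, which Section V applies to continuous time. Sections VI and VII give examples and conclusions. The lemmas of Section III are proved in the Appendix.

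*Notations:* $1_n$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. We write $\log$ for the base-two logarithm. Sets of links are added by symmetric difference. All implied constants are absolute.

## II. Problem Statement

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,n\}$ without self-loops, with diameter $d$. An arc $(j,i)$ means that $i$ hears $j$, and we then write $j\in N(i)$. A *link* is an unordered pair of nodes joined by at least one arc. The links form an undirected graph $\hat{\mathcal G}$, which is the mirror graph of [9] without its weights.

A *sign pattern* $\sigma$ gives each link a sign $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$. Thus the two arcs of a digon have the same sign, as assumed in [5], [9]. The pattern is *balanced* if $\sigma_{ij}=s_is_j$ on all links for some $s\in\{\pm1\}^n$. Equivalently, every cycle of $\hat{\mathcal G}$ has positive sign. The required final state is $\Pi_\sigma x_0$, where $x_0\in\mathbb R^n$ is the initial state and

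$$
\Pi_\sigma=\begin{cases}ss^T/n,&\sigma\text{ balanced},\\ 0,&\sigma\text{ unbalanced}.\end{cases}
$$

We assume throughout that $\hat{\mathcal G}$ has a cycle, since otherwise every pattern is balanced. In particular, $n\ge3$.

**Definition 1 (Sign-Independent Protocol).** Agent $i$ stores a vector $z_i(t)$ of any finite dimension. Its first entry is $x_i(t)$, and $z_i(0)=(x_{i0},0,\dots,0)$. The update is

$$
z_i(t+1)=f_{i,t}\Big(z_i(t),\ \big(z_j(t),\,\sigma_{ij}z_j(t)\big)_{j\in N(i)}\Big),\tag{1}
$$

where $f_{i,t}$ may depend on $\mathcal G$ but not on $\sigma$. The protocol is *regular* if each $f_{i,t}$ vanishes at the origin and is differentiable there. It is *memoryless linear* if

$$
x_i(t+1)=w_{ii}(t)x_i(t)+\sum_{j\in N(i)}w_{ij}(t)\sigma_{ij}x_j(t).\tag{2}
$$

A protocol is *$\varepsilon$-accurate at time $T$* if

$$
\|x(T)-\Pi_\sigma x_0\|\le\varepsilon\|x_0\|\quad\text{for all }\sigma\text{ and }x_0,\tag{3}
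$$

and *exact* if this holds with $\varepsilon=0$. For $0\le\varepsilon\le1/3$, let $T_\varepsilon(\mathcal G)$ be the least $T\ge1$ at which some regular sign-independent protocol is $\varepsilon$-accurate. Our problem is to determine this number.

**Remark 1.** The designer in (1) knows the whole unsigned digraph. Each agent receives the entire memory of its neighbors, both with and without the sign. The lower bounds hold despite these resources, while the protocols of Theorem 3 use only the form (2).

## III. Graph-Theoretic Analysis of Sign Patterns

### A. The Cycle Space and the Postman Number

Walks always follow arcs of $\mathcal G$. A walk *covers* a set of links if it traverses each of them at least once. For a set $S$ of links, put $\sigma^S=\prod_{e\in S}\sigma_e$. For a walk $Q$, let $[Q]$ be the set of links traversed an odd number of times, and put $\sigma(Q)=\sigma^{[Q]}$.

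The *cycle space* $H$ consists of the link sets in which every node has even degree. Its dimension over $\mathbb F_2$ is $k$, the number of links minus $n-1$. For $i\ne j$, let $H_{ij}$ consist of the link sets whose nodes of odd degree are exactly $i$ and $j$. Put $H_{ii}=H$.

The sum $\sum_{h\in H}\sigma^h$ is $2^k$ for balanced $\sigma$ and zero otherwise. Since $H_{ij}$ is the coset of $H$ containing the paths between $i$ and $j$, we obtain the standard even-subgraph expansion

$$
(\Pi_\sigma)_{ij}=\frac1{n2^k}\sum_{h\in H_{ij}}\sigma^h.\tag{4}
$$

**Definition 2 (Postman Number).** A *cycle link* is a link that is not a bridge of $\hat{\mathcal G}$. The postman number $P$ is the least length of a closed walk covering all cycle links.

If $\mathcal G$ has no digons, every link is a cycle link, and $P$ is the length of the usual directed Chinese postman tour. In general $k\le P\le n\binom n2$, because reaching and crossing any next link takes at most $n$ steps.

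Call a set $B$ of links *free* if $\hat{\mathcal G}$ has a spanning tree disjoint from $B$. Subsets of free sets are free, and $|B|\le k$. Two further facts follow from the tree.

- **(F1)** Every $H_{ij}$ has a member containing $B$. Indeed, add the fundamental cycles of the links in $B$ to the tree path between $i$ and $j$.
- **(F2)** A pattern that is positive outside $B$ is balanced if and only if it is also positive on $B$.

**Lemma 1.** There are free sets $B_1,B_2,B_3$ with the following property. If a union of members of $H$ contains $B_1\cup B_2\cup B_3$, then it contains every cycle link.

*Proof.* See Appendix A. ∎

**Lemma 2.** From any node to any node there is a walk that covers all links and has length at most

$$
g(n)=\binom{n+1}{3}+\binom{n-1}{2}.
$$

*Proof.* See Appendix B. ∎

From now on, fix a closed walk attaining $P$ and a root $r$ on it.

**Lemma 3.** Every $h\in H$ equals $[Q]$ for a closed walk $Q$ at $r$ of length at most $2P$.

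*Proof.* See Appendix C. ∎

### B. Local Polynomial Matrices and Their Properties

**Definition 3 (Local Polynomial Matrix).** An $n\times n$ matrix $M(\sigma)$ is *$T$-local* if each entry $M_{ij}(\sigma)$ is a real linear combination of monomials $\sigma^S$, each with $S$ covered by a walk from $j$ to $i$ of length at most $T$. If there is no such walk, the entry is zero. The *error* of $M$ is $\max_\sigma\|M(\sigma)-\Pi_\sigma\|$.

**Lemma 4.** For $T\ge1$, a regular sign-independent protocol that is $\varepsilon$-accurate at time $T$ exists if and only if a $T$-local matrix of error at most $\varepsilon$ exists. The protocol can then be taken linear.

*Proof.* See Appendix D. ∎

Let $\chi(\sigma)$ be one for balanced patterns and zero otherwise.

**Lemma 5.** Suppose that a $T$-local matrix has error at most $\varepsilon\le1/3$. Then the following hold.

1. $d\le3T$.
2. There is a polynomial $p(\sigma)=\sum_{h\in H}p_h\sigma^h$ with $|p(\sigma)-\chi(\sigma)|\le\varepsilon$ for all $\sigma$, such that every $h$ with $p_h\ne0$ is covered by a closed walk at $r$ of length at most $4T$.

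*Proof.* See Appendix E. ∎

## IV. Averaging Times and Protocols

We begin with exact convergence.

**Theorem 1.** The optimal time of regular sign-independent protocols is

$$
T_0(\mathcal G)=\max_{i,j}\ \max_{h\in H_{ij}}\ \min\{\text{length of }Q:\ Q\text{ goes from }j\text{ to }i\text{ and covers }h\}.\tag{5}
$$

Moreover,

1. $\max\{d,\ P/3,\ P-n^2\}\le T_0(\mathcal G)\le P+2d$;
2. for every $n\ge3$, the maximum of $T_0(\mathcal G)$ over $n$-node digraphs is $g(n)$.

*Proof.* The monomials $\sigma^S$ are linearly independent functions of $\sigma$. By (4), $\Pi_\sigma$ is therefore $T$-local exactly when every $h\in H_{ij}$ is covered by a walk from $j$ to $i$ of length at most $T$. Lemma 4 gives (5).

1) The bound $T_0\ge d$ is immediate from (5). By (F1) and Lemma 1, three members of $H$ together contain all cycle links. Each is covered by a closed walk at $r$ of length at most $T_0$. Concatenating these walks gives $P\le3T_0$.

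By (F1), one such walk covers all links outside a given spanning tree. Crossing the $n-1$ tree links and returning to $r$ takes at most $n^2$ further steps. Hence $P\le T_0+n^2$.

For the upper bound, walk from $j$ to $r$, follow the postman tour, and walk to $i$. A bridge that belongs to some $h\in H_{ij}$ separates $j$ from $i$. The walk thus covers the bridges in $h$ as well as its cycle links.

2) Lemma 2 gives $T_0\le g(n)$. For equality, let $\mathcal G_n$ be the tournament with forward arcs $(a,a+1)$ and backward arcs $(b,a)$ for $b\ge a+2$. The backward links form a free set, so some $h\in H_{n1}$ contains all of them.

Assign the cost $1+u-v$ to the arc $(u,v)$. Forward arcs cost zero and backward arcs have positive cost. By telescoping, the length of a walk from $1$ to $n$ is its cost plus $n-1$. Consequently

$$
T_0(\mathcal G_n)\ge n-1+\sum_{b\ge a+2}(1+b-a)=g(n).\qquad∎
$$

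The coefficients in (4) are exponentially small, so this argument alone says little about approximate convergence. To treat that case, put

$$
\Lambda=\log(1/\varepsilon),\qquad \rho=\min\{1,\sqrt{\Lambda/k}\},
$$

with $\Lambda=\infty$ when $\varepsilon=0$.

**Theorem 2.** There is an absolute constant $c\in(0,1]$ such that, for every $\mathcal G$ and $0\le\varepsilon\le1/3$,

$$
T_\varepsilon(\mathcal G)\ge c\,(d+P\rho).
$$

The proof uses a known result.

**Lemma 6** ([11]; see also [12, Section 2.2]). Let $2^{-b}\le\varepsilon\le1/3$. The least degree of a real polynomial that approximates the OR of $b$ bits within $\varepsilon$ at every point of $\{0,1\}^b$ is $\Theta(\sqrt{b\log(1/\varepsilon)})$. By symmetrization, this degree is attained by a univariate polynomial in the number of ones.

*Proof of Theorem 2.* Let $T=T_\varepsilon(\mathcal G)$, and take $p$ from Lemmas 4 and 5. Call $h$ *active* if $p_h\neq0$. We claim that every free set lies in a union of at most

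$$
1+\frac2{c_0}\sqrt{k/\Lambda}\tag{6}
$$

active sets, where $c_0$ is the lower-bound constant of Lemma 6.

Let $B$ be free, with $b=|B|\ge1$, and fix all signs outside $B$ to $+1$. The restriction of $p$ is a combination of the monomials $\sigma^{h\cap B}$ with $h$ active. By (F2), it approximates $\prod_{e\in B}(1+\sigma_e)/2$ within $\varepsilon$. This product is one minus the OR of the bits $(1-\sigma_e)/2$. There are two cases.

- If $b<\Lambda$, the coefficient $2^{-b}$ of $\sigma^B$ in the product exceeds $\varepsilon$. A uniform error of $\varepsilon$ changes each coefficient by at most $\varepsilon$. Hence some active set contains $B$.
- If $b\ge\Lambda$, Lemma 6 gives an active $h$ with $|h\cap B|\ge c_0\sqrt{b\Lambda}$. Replacing $B$ by the free set $B\setminus h$ decreases $\sqrt b$ by at least $c_0\sqrt\Lambda/2$.

Repeat until $B$ is exhausted. Initially $b\le k$, so the second case occurs at most $(2/c_0)\sqrt{k/\Lambda}$ times. The first occurs at most once. This proves the claim.

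Apply the claim to the three sets of Lemma 1. The resulting active sets belong to $H$, so their union contains every cycle link. Concatenating their covering walks at $r$ yields

$$
P\le 12T\Big(1+\frac2{c_0}\sqrt{k/\Lambda}\Big)\le\frac{12(1+2/c_0)\,T}{\rho}.
$$

Together with $d\le3T$, this proves the theorem. ∎

The protocol that Lemma 4 builds from (4) has exponentially many registers. We next show that one scalar per agent is almost as fast.

**Theorem 3.** On every $\mathcal G$ there are memoryless linear protocols (2) with the following properties.

1. One is exact after at most $2d+2P(1+6\log n\,\ln k)$ rounds, which is $O(T_0(\mathcal G)\log^2n)$. Its weights are nonnegative with row sums at most one, so $\|x(t)\|$ never increases.
2. For each $0\le\varepsilon\le1/3$, one is $\varepsilon$-accurate after $O(dk\rho)$ rounds. Its weights are real numbers of either sign.

The first protocol moves a single value through the network and occasionally splits it between two routes. A *timed walk* is a walk that may also stay at a node for a round. A *pair* consists of two timed walks $Q,Q'$ with the same start, end and duration. Its *difference* is $[Q]+[Q']\in H$. The pair is *simple* if its walks occupy different nodes at every intermediate time. A *pass* is a concatenation of timed walks and simple pairs that leads from $r$ to $r$ in $2P$ rounds.

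**Lemma 7.** Let $Z$ be a subspace of $H$ of codimension $\kappa\ge1$. There is a pass whose differences, when adjoined to $Z$, raise its dimension by at least $\kappa/(6\log n)$.

*Proof.* Put $\ell=2P$. We build a pass from each timed walk $Q=(v_0,\dots,v_\ell)$ with $v_0=v_\ell=r$.

Start with $t_0=0$ and $Z_0=Z$. Given $t_{a-1}$ and $Z_{a-1}$, let $t_a$ be the least $t\in(t_{a-1},\ell]$ for which some pair from $v_{t_{a-1}}$ to $v_t$, of duration $t-t_{a-1}$, has its difference outside $Z_{a-1}$. Stop if there is no such $t$.

Cut this pair at all times when its walks meet. Its difference is the sum of the differences of the resulting simple pairs, so one of them has a difference $h_a\notin Z_{a-1}$. Keep that simple pair, and follow only the first walk during the rest of $[t_{a-1},t_a]$. Make these choices by a fixed rule depending only on $t_{a-1},t_a,v_{t_{a-1}},v_{t_a}$ and $Z_{a-1}$. Let $Z_a$ be the span of $Z_{a-1}$ and $h_a$.

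Suppose the construction stops after $b$ stages. Appending the part of $Q$ after $t_b$ gives a pass that raises the dimension of $Z$ by $b$. Let $\beta$ be the largest $b$ over all $Q$.

Define the *record* of $Q$ as the list $(t_a,v_{t_a-1},v_{t_a})_{a=1}^b$. It determines $Z_1,\dots,Z_b$. It also determines $[Q]$ modulo $Z_b$, for the following reasons.

- By minimality of $t_a$, all timed walks from $v_{t_{a-1}}$ to $v_{t_a-1}$ on the interval $[t_{a-1},\,t_a-1]$ give the same link set modulo $Z_{a-1}$.
- The step from time $t_a-1$ to time $t_a$ is recorded.
- By the stopping rule, all timed walks from $v_{t_b}$ to $r$ on $[t_b,\ell]$ give the same link set modulo $Z_b$.

A record of length $b$ thus accounts for at most $2^b$ cosets $[Q]+Z$. There are at most $(\ell n^2)^b$ such records, and by Lemma 3 all $2^\kappa$ cosets occur. Since $\ell\le n^3$ and $n\ge3$,

$$
2^\kappa\le\sum_{b=0}^{\beta}(2\ell n^2)^b\le(2\ell n^2+1)^\beta\le n^{6\beta}.\qquad∎
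$$

*Proof of Theorem 3.* Fix shortest-path trees directed into and out of $r$. We use signed versions of the gather and distribute steps described in [3].

*Gathering* processes the levels of the in-tree from the deepest upward. A node takes a weighted mean of its own state, with weight one, and the signed states of its children, weighted by their subtree sizes. In the last round all other nodes reset to zero. After $d$ rounds the root holds a value $y$ with $|y|\le\|x_0\|$. If $\sigma$ is balanced, then $y=s_rs^Tx_0/n$.

*Distribution* lasts $d$ rounds, in which the root keeps its state and every other node copies the signed state of its parent in the out-tree.

Between these steps it suffices to multiply $y$ by a factor that equals one for balanced patterns and has modulus at most $\varepsilon$ for unbalanced ones.

1) A value is carried along a timed walk by signed copying, with all unused nodes set to zero. Along a simple pair, two copies travel without colliding and the final node takes their mean. This has the form (2) with weights $0,\frac12,1$. It multiplies the value by

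$$
\frac{\sigma(Q)+\sigma(Q')}2=\sigma(Q)\,\frac{1+\sigma^{[Q]+[Q']}}2.
$$

A pass with differences $h_1,\dots,h_b$ therefore multiplies $y$ by the sign of a closed walk and by $\prod_a(1+\sigma^{h_a})/2$.

Apply Lemma 7 repeatedly, starting with $Z=\{0\}$. Each pass multiplies the codimension by at most $1-1/(6\log n)$. After at most $1+6\log n\,\ln k$ passes, the differences span $H$. For a balanced pattern, every pass has factor one. For an unbalanced pattern, some difference has negative sign and the value becomes zero. The comparison with $T_0$ follows from Theorem 1.

2) Let $\alpha_u$ be the sign of the out-tree path to $u$, and $\alpha'_v$ the sign of the in-tree path from $v$. For an arc $e=(u,v)$, these paths and $e$ form a closed walk $Q_e$ with sign $\alpha_u\sigma_{uv}\alpha'_v$.

Suppose all these signs are positive. The out-tree arcs give $\alpha_v=\alpha'_v$ for every $v$, and then $\sigma_{uv}=\alpha_u\alpha_v$, so $\sigma$ is balanced. Hence the sets $[Q_e]$ span $H$. Choose a set $E_0$ of $k$ arcs that gives a basis, and let $\nu$ count the negative walks $Q_e$ with $e\in E_0$. Then $\nu\in\{0,\dots,k\}$, and $\nu=0$ exactly for balanced patterns.

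For real $\theta\ne0$, the root's value can be multiplied by

$$
1-\frac\nu\theta=1-\frac k{2\theta}+\frac1{2\theta}\sum_{e\in E_0}\sigma(Q_e)
$$

in $2d+1$ rounds. First distribute it. Next let each node $v$ take the value $\frac1{2\theta}\sum_{(u,v)\in E_0}\sigma_{uv}x_u$, with the root adding $(1-\frac k{2\theta})x_r$. Then gather, using sums in place of means.

If $\varepsilon/2<2^{-k}$, use $\theta=1,\dots,k$. This is exact, and $k=O(k\rho)$ in this range. Otherwise apply Lemma 6 with error $\varepsilon/2$, subtract the resulting polynomial from one, and normalize at zero. This gives a polynomial $q$ of degree $O(k\rho)$ with $q(0)=1$ and $|q(\nu)|\le\varepsilon$ for $\nu=1,\dots,k$. Factor it over $\mathbb C$ as $\prod_a(1-\nu/\theta_a)$. For $\nu\ge0$ we have $\big|1-\nu/|\theta_a|\big|\le|1-\nu/\theta_a|$. The real parameters $|\theta_a|$ therefore give the required factor. ∎

**Corollary 1.** For $0\le\varepsilon\le1/3$, the maximum of $T_\varepsilon(\mathcal G)$ over $n$-node digraphs is

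$$
\Theta\big(\min\{n^3,\ n^2\sqrt{\log(1/\varepsilon)}\}\big).
$$

The same holds if only memoryless linear protocols are allowed.

*Proof.* For the upper bound, use Theorem 3 with $d\le n$ and $k\le n^2$. For the lower bound, apply Theorem 2 to $\mathcal G_n$, which has $P=\Theta(n^3)$ by Theorem 1. ∎

The next result shows the effect of the two main assumptions.

**Theorem 4.**

1. Without differentiability, there is a sign-independent protocol with one scalar per agent and piecewise linear, $1$-Lipschitz updates that is exact after $3d+1$ rounds.
2. Suppose $\mathcal G$ has no digons. Let the maps $f_{i,t}$ still vanish and be differentiable at the origin, but allow them to depend arbitrarily on the signs of the arcs entering $i$. Then the optimal exact time lies between $R/3$ and $R+2d$, where $R$ is the least length of a closed walk visiting all nodes.

*Proof.* 1) Gather and distribute, so that $x_i=\alpha_iy$. Then, for $d+1$ rounds, let agent $i$ move to the point nearest zero in the convex hull of $x_i$ and the values $\sigma_{ij}x_j$, $j\in N(i)$. This point is the median of zero, the smallest value and the largest value, so the update is piecewise linear and $1$-Lipschitz.

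For a balanced pattern nothing changes. For an unbalanced pattern, some arc $(j,i)$ has $\sigma_{ij}\alpha_j=-\alpha_i$, so $x_i$ becomes zero in the first round. Zeros persist and reach every node in $d$ further rounds.

2) Linearize an exact $T$-round protocol as in Appendix D. The entry $M_{rr}$ is a sum over closed timed walks at $r$ of duration $T$. Each term depends only on the signs of arcs entering nodes of its walk. By (4), for every $h\in H$ one such walk visits the heads of all arcs in $h$. By (F1) and Lemma 1, three members of $H$ contain all arcs. Every node is a head, so $R\le3T$.

Conversely, gather $y$ and make one copy for each candidate pattern. Carry the copies, without multiplying by signs, along a closed walk of length $R$ through all nodes. Each node erases the copies that disagree with its incoming signs. Only the copy for the true pattern survives. The root sums the copies indexed by balanced patterns and distributes the result. ∎

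**Remark 2.** Always $R\ge n$, and $R$ can have order $n^2$. For example, join the end of a directed path on $\lceil n/2\rceil$ nodes to its start through $\lfloor n/2\rfloor$ parallel nodes. Local knowledge of the signs thus does not restore diameter time. The condition $f_{i,t}(0)=0$ is also needed for our lower bounds. Without it, agents could transmit a constant, read off their signs and flood them in $O(d)$ rounds.

## V. An Application to Continuous-Time Protocols

In continuous time, any protocol can be accelerated by scaling its gains, so the natural cost is the integral of the gain. Consider

$$
\dot z_i=F_{ii}(t)z_i+\sum_{j\in N(i)}\big(F_{ij}(t)+\sigma_{ij}F'_{ij}(t)\big)z_j,\tag{7}
$$

initialized as in Definition 1. The coefficient matrices are piecewise continuous on $[0,T]$ and independent of $\sigma$. Write (7) as $\dot z=F_\sigma(t)z$, and put

$$
\Gamma=\int_0^T\max_\sigma\|F_\sigma(t)\|\,dt.
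$$

The protocol $\dot x=-WLx$ of [9, Theorem 2] has this form. Here $L$ is the signed Laplacian and $W$ is the diagonal gain computed from the induced unsigned digraph. The mirror protocol of [9, Theorem 1] has this form on the bidirectional graph $\hat{\mathcal G}$.

**Theorem 5.** If (7) satisfies (3) with $0\le\varepsilon\le1/8$, then $\Gamma\ge c'(d+P\rho)$ for an absolute constant $c'>0$.

*Proof.* Expand the transition matrix in its Peano–Baker series. The term of order $a$ has norm at most $\Gamma^a/a!$, and its contribution to the map $x_0\mapsto x(T)$ is $a$-local. With $c$ from Theorem 2, set

$$
\delta=c^2/16,\qquad\lambda=\max\{3,\delta k\rho^2\},\qquad K=\lceil2e\Gamma+\lambda\rceil.
$$

Then $3\le\lambda\le\Lambda$. For $a>K$ we have $\Gamma^a/a!\le(e\Gamma/a)^a\le2^{-a}$. Truncation at order $K$ therefore gives a $K$-local matrix of error at most $\varepsilon+2^{-K}\le2^{1-\lambda}\le1/4$.

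Since $\lambda-1\ge\delta k\rho^2/4$, Lemma 4 and Theorem 2 give

$$
K\ge c\big(d+\tfrac12\sqrt\delta\,P\rho\big)\ge2\delta(d+P\rho).
$$

Also $\lambda\le3+\delta P\rho$, because $k\le P$. Hence $2e\Gamma+4\ge\delta(d+P\rho)$.

It remains to absorb the constant $4$. For an unbalanced pattern, the map $x_0\mapsto x(T)$ has norm at most $1/8$ and differs from the identity by at most $e^\Gamma-1$. Thus $\Gamma\ge\ln(15/8)>1/2$, and $c'=\delta/(2e+8)$ works. ∎

In particular, with gain at most one, every protocol (7) on $\mathcal G_n$ needs time $\Omega(\min\{n^3,n^2\sqrt{\log(1/\varepsilon)}\})$.

**Remark 3.** The fixed-time protocol of [9, Theorem 3] is not differentiable at the origin, and Theorem 5 does not apply to it. The postman number does limit the settling-time *estimate* given there. For unbalanced patterns, that estimate is proportional to $1/\lambda_1(\hat L)$, where $\hat L=(WL+L^TW)/2$.

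Suppose $\mathcal G$ has no digons. The absolute arc weights $b_e$ of $WL$ form a positive circulation [9]. Divide it by its smallest entry $b_{\min}$. Integrality of minimum-cost circulations then gives $P\le\sum_eb_e/b_{\min}$. If only a lightest arc is negative, the Rayleigh quotient at $1_n$ yields

$$
\lambda_1(\hat L)\le 2b_{\min}/n\le2\bar b/P,
$$

where $\bar b=\sum_eb_e/n$ is the mean weighted in-degree.

## VI. Examples

**Example 1.** The tournament $\mathcal G_3$ is the directed triangle $1\to2\to3\to1$. Formula (4) gives $(\Pi_\sigma)_{31}=(\sigma_{12}\sigma_{23}+\sigma_{31})/6$. The second monomial forces the value of agent $1$ to follow the walk $1,2,3,1,2,3$, so five rounds are needed. The table gives the proved round counts for exact convergence on larger $\mathcal G_n$.

| $n$ | Linear, signs known at design time | Nonsmooth, sign-independent | Regular, sign-independent |
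|---|---|---|---|
| 6 | at most 10 | at most 16 | exactly 45 |
| 20 | at most 38 | at most 58 | exactly 1,501 |
| 100 | at most 198 | at most 298 | exactly 171,501 |

**Example 2.** Let every agent hear every other agent, with $n$ odd. One round suffices if the signs are known at design time. The set of all links belongs to $H$ and $P=\binom n2$, so Theorem 1 gives $\binom n2\le T_0\le\binom n2+2$. Theorems 2 and 3 give $T_\varepsilon=\Theta(\min\{n^2,n\sqrt{\log(1/\varepsilon)}\})$. Even error $1/3$ takes order $n$ rounds on this graph of diameter one.

## VII. Conclusions

For regular protocols designed from the unsigned digraph, the choice between the signed average and zero costs a postman tour, up to a constant factor and the diameter. We have found the exact optimum on each digraph, its exact worst case, and the worst-case order for every error up to $1/3$. Memory improves the exact time by at most $O(\log^2n)$, while nonsmooth updates can improve it by a factor of order $n^2$. Two questions remain open: whether memoryless protocols must lose a logarithmic factor, and what the order of $T_\varepsilon$ is for $\varepsilon>0$ on digraphs with $P$ much smaller than $dk$.

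## Appendix

### A. Proof of Lemma 1

Call two cycle links equivalent if every member of $H$ contains both or neither. Let $F$ contain one link from each class. It suffices to write $F$ as a union of three free sets.

Contract all links outside $F$. If one node remains, then $F$ is free. Otherwise, note that each cut of the contracted multigraph is a cut of $\hat{\mathcal G}$, and so meets every member of $H$ in an even number of links. A cut of size one would be a bridge, and a cut of size two would consist of equivalent links. The multigraph is therefore $3$-edge-connected.

Doubling its links makes it $6$-edge-connected. By the Tutte–Nash-Williams theorem [17], every $6$-edge-connected multigraph has three edge-disjoint spanning trees. Each link of $F$ is used by at most two of these trees. Their complements in $F$ are free in $\hat{\mathcal G}$ and have union $F$. ∎

### B. Proof of Lemma 2

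First suppose that $\hat{\mathcal G}$ has no bridges. By [18], the undirected edges of a strongly connected mixed graph without bridges can be oriented so that it remains strongly connected. We may thus delete one arc from every digon.

A walk from $j$ to $i$ using all arcs corresponds, by Euler's theorem, to an integer flow of value one from $j$ to $i$ that is at least one on every arc. When $i=j$, the flow is a circulation. By linear programming duality and total unimodularity, the least length of such a walk is the maximum of

$$
\sum_{(u,v)}(1+\varphi_u-\varphi_v)+\varphi_i-\varphi_j\tag{8}
$$

over integer vectors $\varphi$ with $\varphi_v-\varphi_u\le1$ on all arcs $(u,v)$.

Strong connectivity forces the values of $\varphi$ to be consecutive integers. Hence the sets $U_t=\{v:\varphi_v\le t\}$, for integers $\min\varphi\le t<\max\varphi$, have distinct sizes in $\{1,\dots,n-1\}$. Let $a_t$ arcs enter $U_t$ and $b_t$ arcs leave it. Then (8) is at most

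$$
\binom n2+\sum_t(a_t-b_t+1).
$$

We have $b_t\ge1$ and, as there are no digons, $a_t+b_t\le|U_t|(n-|U_t|)$. So (8) is at most

$$
\binom n2+\sum_{m=1}^{n-1}\big(m(n-m)-1\big)=g(n).
$$

Now suppose there are $b\ge1$ bridges. Each is a digon. Deleting them leaves strongly connected bridgeless components, of sizes $n_0,\dots,n_b$, arranged in a tree. For components on the tree path from $j$ to $i$, apply the bound above between the entry and exit nodes. Insert the other components as closed excursions. The resulting walk has length at most $\sum_ag(n_a)+2b$, where $g(1)=0$.

The increments $g(m+1)-g(m)=\binom{m+1}2+m-1$ increase with $m$ and exceed two for $m\ge3$. Therefore $g(m+m')\ge g(m)+g(m')+2$ for $m\ge3$ and $m'\ge1$. Some component has at least three nodes. Merging the others into it one at a time gives $\sum_ag(n_a)+2b\le g(n)$. ∎

### C. Proof of Lemma 3

Let $\mu$ count how often the fixed postman tour uses each arc. Every link of $h$ is a cycle link, so we can choose for it one arc used by the tour.

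Decompose $h$ into cycles of $\hat{\mathcal G}$ and orient each cycle. On a chosen arc, set $\gamma=1$ if it agrees with this orientation and $\gamma=-1$ otherwise. Set $\gamma=0$ on all other arcs. Then $\gamma$ satisfies flow conservation. Replacing it by $-\gamma$ if necessary, we may assume that its entries have nonpositive sum.

The integer circulation $2\mu+\gamma$ is positive on the arcs of the tour and zero elsewhere. Its entries sum to at most $2P$, and its total on a link is odd exactly when that link is in $h$. An Euler tour of this circulation starting at $r$ is the required walk. ∎

### D. Proof of Lemma 4

Fix $\sigma$. The map $x_0\mapsto x(T)$ of a regular protocol is a composition of maps that send the origin to the origin and are differentiable there. Let $M(\sigma)$ be its derivative at the origin.

The Jacobian of one round has diagonal blocks independent of $\sigma$. For $j\in N(i)$, its $(i,j)$ block is $A_{ij}+\sigma_{ij}A'_{ij}$, with $A_{ij}$ and $A'_{ij}$ independent of $\sigma$. All other blocks vanish. Expanding the product of the $T$ Jacobians and using $\sigma_e^2=1$ shows that $M$ is $T$-local. Replace $x_0$ by $\eta x_0$ in (3), divide by $\eta$, and let $\eta\downarrow0$. This gives $\|M(\sigma)-\Pi_\sigma\|\le\varepsilon$.

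Conversely, let $M$ be $T$-local. Give each monomial $\sigma^S$ of each entry $M_{ij}$ its own register. In that register, carry $x_{j0}$ to $i$ along a walk that covers $S$, and keep it there until time $T$. Use the signed message at the first traversal of each link of $S$, and the unsigned message at all other traversals. In the last round, agent $i$ sets $x_i$ to the linear combination prescribed by row $i$ of $M$. This linear protocol has $x(T)=M(\sigma)x_0$. ∎

### E. Proof of Lemma 5

1) Let $M$ be the given matrix, and let $e$ be a cycle link. Every entry of $M(\sigma)1_n$ is at least $1-\varepsilon$ when all signs are positive, and at most $\varepsilon$ when only $e$ is negative. Every row of $M$ thus depends on $\sigma_e$. By locality, both ends of $e$ can reach every node within $T$ steps.

Take a shortest path $u_0,\dots,u_d$ realizing the diameter. Let $m$ be largest such that its first $m$ links are bridges. Either $m=d$ or $u_m$ is an end of a cycle link, so $d-m\le T$.

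Suppose $m>2T$. Every path between $u_0$ and $u_m$ in $\hat{\mathcal G}$ uses those $m$ bridges, so no node can reach both within $T$ steps. Make all signs positive. Let $x_0$ be $1$ on the nodes that reach $u_0$ within $T$ steps, and $-1$ elsewhere. Locality gives

$$
(Mx_0)_{u_0}=(M1_n)_{u_0}\ge1-\varepsilon,\qquad (Mx_0)_{u_m}=-(M1_n)_{u_m}\le-1+\varepsilon.
$$

Both values are within $\varepsilon$ of the average of $x_0$, which forces $\varepsilon\ge1/2$. This contradiction shows that $m\le2T$, and so $d\le3T$.

2) Let $Q_j$ be a shortest path from $r$ to $j$. Apply the error bound to the initial state $x_{j0}=\sigma(Q_j)$, for which $(\Pi_\sigma x_0)_r=\chi(\sigma)$. It follows that

$$
\tilde p(\sigma)=\sum_jM_{rj}(\sigma)\,\sigma(Q_j)
$$

is within $\varepsilon$ of $\chi$. The link set of each of its monomials is covered by a closed walk at $r$ of length at most $d+T\le4T$.

Let $p$ be the average of $\tilde p$ over all gauge transformations $\sigma_{uv}\mapsto s_us_v\sigma_{uv}$, $s\in\{\pm1\}^n$. These preserve $\chi$, so $p$ is still within $\varepsilon$ of it. The averaging keeps the monomials $\sigma^h$ with $h\in H$ and removes all others. ∎

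## References

[1] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

[2] S. Segarra, A. G. Marques, and A. Ribeiro, "Distributed linear network operators using graph filters," arXiv:1510.03947.

[3] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[4] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[5] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[6] J. Liu, X. Chen, T. Başar, and M. A. Belabbas, "Exponential convergence of the discrete-time Altafini model," arXiv:1512.07150.

[7] D. Meng and Z. Zuo, "Signed-average consensus for networks of agents: A nonlinear fixed-time convergence protocol," *Nonlinear Dyn.*, vol. 85, 2016.

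[8] Z.-H. Zhu, H. Wu, Z.-H. Guan, Z.-W. Liu, Y. Chen, and X. Zheng, "Robust prescribed-time coordination control of cooperative-antagonistic networks with disturbances," arXiv:2210.11212.

[9] M. Du, D. Meng, and Z.-G. Wu, "Distributed averaging problems over directed signed networks," arXiv:1908.06250.

[10] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, vol. 48, no. 4, 2001.

[11] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. 40th IEEE FOCS*, 1999, pp. 358–368.

[12] R. de Wolf, "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," arXiv:0802.1816.

[13] F. Jaeger, "Flows and generalized coloring theorems in graphs," *J. Combin. Theory Ser. B*, vol. 26, 1979.

[14] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Math. Program.*, vol. 5, 1973.

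[15] T. Kavitha et al., "Cycle bases in graphs: Characterization, algorithms, complexity, and applications," *Comput. Sci. Rev.*, vol. 3, pp. 199–243, 2009.

[16] Z. Zhang, Z. Liang, L. Wu, X. Zhou, and Q. Huang, "Path-invariant map networks," in *Proc. IEEE/CVF CVPR*, 2019.

[17] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[18] F. Boesch and R. Tindell, "Robbins's theorem for mixed multigraphs," *Amer. Math. Monthly*, vol. 87, 1980.
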